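# Solving the Many to Many assignment problem with real performance values in near-linear expected time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Many to Many (M–M) assignment problem, each of $n$ tasks needs a prescribed number of different agents, and agent $i$ of $m$ may take up to $L^a[i]$ different tasks. Zhu et al. gave the time bound $O((\sum L^a[i])^3)$. We present a Las Vegas algorithm that finds an exact optimum, for arbitrary real performance values, in an expected $mn\log^{O(1)}(m+n)$ unit-cost arithmetic operations and comparisons. The bound holds for all $m$ and $n$, and it depends neither on the workloads nor on the size or precision of the values. It is optimal up to the logarithmic factor. The same bound holds for capacitated transportation with real costs and polynomially bounded integer capacities and demands.

**Keywords:** Assignment problem; Many to Many assignment; Real weights; Near-linear time

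## 1. Introduction

The assignment problem asks for a pairing of agents with tasks that has the largest total performance. The Kuhn–Munkres (K–M) algorithm [2,3] solves it in a number of operations that does not depend on the performance values. The M–M assignment problem lets a task have several agents and an agent have several tasks, but no pair may be used twice.

Zhu, Liu, Zhang, Zhu, Teng and Teng [1] treated this problem by adding backtracking to the K–M algorithm. Their main theorem bounds the time by $O(K^3)$, where $K=\sum L^a[i]$. The input has only $mn$ entries, while $K$ itself can be as large as $mn$. Recent flow algorithms come close to the input size, but only when the values are integers with few bits.

In this paper, we remove the dependence on both $K$ and the precision. We prove that the problem can be solved exactly in $mn\log^{O(1)}(m+n)$ expected time with unit-cost real arithmetic. In the parameter of [1], this is at most $K^2\log^{O(1)}K$. The algorithm is randomized, and its output is always optimal.

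Like the K–M algorithm, it adjusts vertex labels. The labels define a fractional assignment through a *temperature* on each edge, and temperatures only rise. Raising them on light cuts keeps the graph so well connected that one computation on a small sample guides many updates, however many orders of magnitude those updates cross. We first describe this representation, then give the algorithm and its complexity, and finally prove the three critical points on which the analysis rests.

## 2. Literature review and preliminaries

The M–M assignment problem is a weighted bipartite degree-constrained subgraph problem [5]. For real values, successive shortest paths [4] take $O(mn+(m+n)\log(m+n))$ time for each of the $\sum L[j]$ assigned pairs. The algorithms of Tardos [7] and Orlin [6] are strongly polynomial. Rajabi-Alni and Minaei-Bidgoli [8] state a cubic bound for a variant of the problem. For square real matrices, the published bounds known to us are all essentially cubic or worse, even in the One to One case.

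Integer values allow faster methods [9–12]. The best of these, due to Wice [13], solves minimum-cost flow with polynomially bounded integer data in near-linear expected time, and we use it as a subroutine. The general conversion to integers of Frank and Tardos [14] produces polynomially many bits, so it does not preserve this running time. Real weights have recently been handled for shortest paths: in almost-linear time for one source [15], and by a real-to-integer reduction for all pairs [16].

Several of our ingredients have earlier sources.

- Turning labels into fractional assignments by an exponential rule is the idea of entropic regularization [17].
- Improving labels along unbalanced cuts follows the dual method of van den Brand et al. [12].
- Fixing an edge with a large reduced cost goes back to Tardos [7].
- Our treatment of light cuts resembles congestion balancing [18].
- Expanders were used to detect changes of labels in [10].
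- Fitting to a random sample that misses the outliers is the principle of [25].

### 2.1. Problem description

**Definition 1** *(M–M assignment problem [1]).* Given a real $m\times n$ matrix $Q$ and nonnegative integer vectors $L$ and $L^a$, maximize $\sum_{i,j}Q[i,j]T[i,j]$ subject to
$$T[i,j]\in\{0,1\},\qquad \sum_i T[i,j]=L[j],\qquad \sum_j T[i,j]\le L^a[i].$$

**Definition 2** *(Capacitated problem).* A simple bipartite graph has $m$ *rows*, $n$ *columns* and edge set $E$. Put $N=m+n$. Each edge has a real value $w_e$ and an integer bound $c_e\ge1$, and each vertex has an integer demand. Bounds and demands are at most a fixed power of $N$. A vector $x$ is *feasible* if $0\le x\le c$ and its sum at every vertex equals the demand. The goal is an integral feasible $x$ that maximizes $w\cdot x$.

Definition 1 reduces to Definition 2. Replace $L^a[i]$ by $\min(L^a[i],n)$. Then add a column of demand $\sum L^a[i]-\sum L[j]$, joined to agent $i$ by an edge of value $0$ and bound $L^a[i]$. Definition 2 is symmetric, so we assume $m\ge n$. We also assume that $N$ exceeds a suitable constant. By total unimodularity, an integral optimum is optimal among fractional vectors too.

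We charge one unit for each real addition, subtraction, multiplication, division or comparison, each operation on $O(\log N)$-bit words, and each random bit. No floor operation on reals is used. The notation $\tilde O$ hides a fixed power of $\log N$. *With high probability* (w.h.p.) means that the failure probability is at most $N^{-a}$, for a constant $a$ of our choice.

### 2.2. Bipartite graph and known theorems

For a vertex labeling $y$ and an edge $e=ik$ from row $i$ to column $k$, put $(By)_e=y_i-y_k$. The set of edges with exactly one end in $S$ is $\delta S$. A function applied to a set of edges means its sum over that set. The volume $\operatorname{vol}S$ is the sum of the degrees in $S$. A graph is a *$\phi$-expander* if $|\delta S|\ge\phi\min(\operatorname{vol}S,\operatorname{vol}\bar S)$ for all $S$.

**Theorem 1** *(Known results).* *There are $\phi=1/\log^{O(1)}N$ and an integer $\rho=\Theta(\log^2N)$ for which the following hold on graphs with $O(N)$ vertices.*

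- **(A)** [13, Theorem 2.1] *Consider a minimum-cost flow problem of size $s$ with integer data of magnitude $N^{O(1)}$. In expected time $\tilde O(s)$ one can find an optimal integral flow and optimal vertex prices, or detect infeasibility.*
- **(B)** [19] *In an undirected graph of size $s$ with such capacities, a minimum cut separating some two of a given set of terminals can be found w.h.p. by $\tilde O(1)$ maximum flows of size $O(s)$.*
- **(C)** [20] *Split the edges of a capacitated undirected multigraph into copies of a common small capacity $\nu$. Let $\lambda_e$ be a lower bound on the minimum cut between the ends of $e$. Keep each copy of $e$ independently with probability $p_e\ge\rho\nu/(2\lambda_e)$, and give it capacity $\nu/p_e$. W.h.p. every cut is preserved within a factor $1\pm1/3$.*
- **(D)** [21] *Any $s$ edges can be partitioned w.h.p., in time $\tilde O(s)$, into $\phi$-expanders so that each vertex lies in $O(\log N)$ of them.*
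- **(E)** [22] *Under adaptive edge insertions and deletions, a partition of the edges into $\phi$-expanders with $\tilde O(N)$ vertices in total can be maintained w.h.p. in amortized time $\tilde O(1)$.*

Part (D) comes from repeating the decomposition of [21] on the edges that it cuts. Its failure probability can be made polynomially small in $N$ even on small graphs. To do so, test the pieces by the power method and Cheeger's inequality and repeat on failure; this replaces $\phi$ by $\Omega(\phi^2)$.

All positive capacities passed to (A)–(C) will lie between $N^{-O(1)}$ and $N^{O(1)}$. We round them by binary search, with relative error at most $1/N$, and our constants leave room for this. A *sparsifier* is a graph that preserves all cuts within $1\pm1/2$.

## 3. From vertex labels to an optimal assignment

### 3.1. Representation in the bipartite graph

Let $c_{\max}=\max_e c_e$, $Z=N^4$ and $\ell=\lceil2\log_2(2Zc_{\max})\rceil$. The *temperature of level $j$* is
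$$\sigma_j=(1+1/\ell)^j/c_{\max}.$$
Let $J=O(\log^2N)$ be the first level with $\sigma_J\ge Z$. The other parameters are
$$\kappa=10^{-7},\quad \eta=\frac\kappa6,\quad C_1=4+\frac{36}{\kappa\eta},\quad \beta=\frac1{14C_1J},\quad \gamma=\frac1{100\rho},\quad \varepsilon=\frac{\beta\gamma\kappa}{12}.$$

Define $\psi$ by $\psi(-r)=2^{-r-1}$ and $\psi(r)=1-2^{-r-1}$ for integers $r\ge0$, and by linear interpolation between integers. Put $\chi(\theta)=\psi(-|\theta|)$ and $F(\theta)=\int_{-\infty}^\theta\psi$. On each linear piece, $\chi/2\le\psi'\le\chi$. With $\theta^+=\max(\theta,0)$, it follows that
$$\chi(\theta)\le2^{-|\theta|},\qquad \chi(\theta+s)\le \exp(|s|)\,\chi(\theta),\qquad \chi(\theta)\le F(\theta)-\theta^+\le2\chi(\theta).\tag{1}$$

**Definition 3** *(State).* The algorithm keeps a multiplier $t\ge0$ and labels $y$, which implicitly define
$$z=tw-By.$$
An edge is either *frozen*, at $0$ or $c_e$, or *live*. A live edge has a level, the corresponding temperature $\sigma_e$, and a *record* $\bar z_e$ of an earlier value of $z_e$. Its *amount*, *slack* and *mass* are
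$$x_e=c_e\psi(\bar z_e/\sigma_e),\qquad u_e=\min(x_e,c_e-x_e)=c_e\chi(\bar z_e/\sigma_e),\qquad W_e=\sigma_eu_e.$$
A frozen edge has its frozen amount and slack $0$.

From now on, cuts and sums involve only live edges. The graph $G_j$ consists of the live edges of level at most $j$. A vertex set *splits* $G_j$ if it separates two columns that are connected in $G_j$. For a row $i$ with live edges, $U_i$ is its total slack, $W_i$ its total mass and $s_i$ its lowest temperature. Its *coldest* edges are those of temperature $s_i$.

**Definition 4** *(Changes and turnover).* An *update* of $e$ sets $\bar z_e=z_e$. A *heating* raises the level of $e$ by one. An edge that reaches level $J$ is then frozen, at $c_e$ if $\bar z_e>0$ and at $0$ otherwise. The *turnover* of an update or heating is $W_{\rm old}+W_{\rm new}$, where $W_{\rm new}$ is measured before any freezing.

A data structure, the *monitor*, inspects edges from time to time. It updates an inspected edge exactly when $|z_e-\bar z_e|\ge\eta\sigma_e/2$. It guarantees $|z_e-\bar z_e|\le\eta\sigma_e$ between steps and during continuous motion. A jump of the labels will change $z_e$ by at most $\eta\sigma_e$, so the error never exceeds $2\eta\sigma_e$. By (1),
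$$|c_e\psi(z_e/\sigma_e)-x_e|\le3\eta u_e=\kappa u_e/2.\tag{2}$$

**Lemma 1.** *An update has $W_{\rm new}\le2W_{\rm old}$, and a heating has $W_{\rm new}\le6W_{\rm old}+1$. Either operation changes each of $x_e$ and $u_e$ by at most its turnover divided by the old temperature.*

**Proof.** The claims for updates follow from (2). For a heating, let $\theta=\bar z_e/\sigma_e$. If $|\theta|\le\ell$, then $\theta$ changes by at most $1$ and the temperature at most doubles, so (1) applies. Otherwise the new argument has absolute value at least $\ell/2$, and $W_{\rm new}\le2Zc_{\max}2^{-\ell/2}\le1$. Heating and freezing keep $x_e$ on the same side of $c_e/2$. Hence $x_e$ and $u_e$ change by at most $\max(u_{\rm old},u_{\rm new})$. □

**Definition 5** *(Excess and potential).* Fix any integral optimum $x^*$. A state is *sound* if its frozen edges agree with $x^*$. In a sound state, define
$$\operatorname{exc}(S)=(x-x^*)\cdot B1_S,\qquad \Psi=\sum_e\bigl(c_e\sigma_eF(z_e/\sigma_e)-x^*_ez_e\bigr).$$

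The excess is additive over vertices. The algorithm knows it, because the sums of $x^*$ at the vertices are the demands. The potential is used only in the analysis.

For a feasible $x'$, put $V(z,x')=\sum_e(c_ez_e^+-x'_ez_e)$. All terms of this sum are nonnegative, and (1) gives
$$\Psi\ge V(z,x^*)+\sum_ec_e\sigma_e\chi(z_e/\sigma_e)\ge0.\tag{3}$$

### 3.2. The optimal theorem

**Theorem 2** *(The optimal theorem).* *Let $x^\circ$ be integral and feasible. Suppose that just before each edge $e$ was frozen,*
$$|z_e|\ge Z\quad\text{and}\quad 2V(\bar z,x^\circ)+8\sum_fW_f<Z.\tag{4}$$
*Suppose also that $w=B\pi$ on the edges that are live at the end, for some labeling $\pi$. Then $x^\circ$ is optimal.*

**Proof.** If $|\bar z_f|\ge\sigma_f$, then $z_f$ and $\bar z_f$ have the same sign and are within a factor $2$ of each other. Otherwise the term of $f$ is at most $2c_f\sigma_f\le8W_f$ in both $V(z,x^\circ)$ and $V(\bar z,x^\circ)$. Therefore
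$$V(z,x^\circ)\le2V(\bar z,x^\circ)+8\sum W_f,\qquad V(\bar z,x^\circ)\le2V(z,x^\circ)+8\sum W_f.\tag{5}$$

We show by induction that $x^\circ$ and $x^*$ agree on each frozen edge $e$. They agree on the edges frozen earlier, so at the moment when $e$ is frozen,
$$V(z,x^*)-V(z,x^\circ)=-t\,w\cdot(x^*-x^\circ)\le0.$$
By (4) and (5), both values of $V$ are below $Z\le|z_e|$. Integrality forces both vectors to equal $c_e$ on $e$ if $z_e>0$, and $0$ if $z_e<0$.

At the end, $w\cdot(x^*-x^\circ)=B\pi\cdot(x^*-x^\circ)=0$. □

Once $x^\circ$ is known, condition (4) can be checked by replaying the changes, at constant cost per change.

## 4. The algorithm and its complexity

### 4.1. The algorithm

The algorithm also keeps a velocity $\pi_v$ for each label. Velocities of columns are chosen once per *epoch*. An epoch is closed as soon as the turnover since its opening exceeds $\varepsilon m$.

The state is *stiff* if $W(\delta S\cap G_j)\ge m$ for every $j$ and every $S$ that splits $G_j$.

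A number $\pi_i$ is an *approximate median* of row $i$ if the edges $ik$ with $w_{ik}+\pi_k<\pi_i$ have slack at most $3U_i/4$, and so do those with $w_{ik}+\pi_k>\pi_i$. W.h.p. the median over $O(\log N)$ edges drawn in proportion to slack has this property.

*Preparation Stage:*

- Check feasibility by (A).
- Set $t=0$, $y=\pi=0$ and $\bar z=0$. All edges are live at level $0$, and no epoch is open.

*Processing Stage:* repeatedly execute the first applicable step, and then let the monitor make its inspections.

- **Step 1.** If some edge has $W_e<1$, heat it.
- **Step 2.** If the coldest edges of some row $i$ have total mass below $\beta W_i$, heat all of them.
- **Step 3.** If some row has $|\operatorname{exc}(i)|>\kappa U_i$, add $\eta s_i\operatorname{sign}(\operatorname{exc}(i))$ to $y_i$.
- **Step 4.** If no epoch is open, proceed as follows.
  - **(a)** Either certify stiffness, or find edges of one level $j$, of total mass at most $6m/\beta$, whose removal separates two columns connected in $G_j$. In the second case, heat them and end the step.
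  - **(b)** Either certify $|\operatorname{exc}(S)|\le12\kappa u(\delta S)$ for all $S$, or find $S$ and $\Delta$ with
  $$\operatorname{exc}(S)\ge\kappa u(\delta S),\qquad \Delta\le\min_{e\in\delta S}\sigma_e,\qquad \Delta\,u(\delta S)\ge\beta m/2.$$
  In the second case, add $\eta\Delta1_S$ to $y$ and end the step.
  - **(c)** Open an epoch. Set the column velocities to the vector $q$ of Lemma 5.
- **Step 5.** Set $\pi_i$ to an approximate median in every row whose data changed since this was last done. Increase $t$ at rate $1$ and $y$ at rate $\pi$ until the next alarm of the monitor. If there is no future alarm, go to the Final Stage.

*Final Stage:* extend the frozen amounts to an integral feasible $x^\circ$ by (A), and check the hypotheses of Theorem 2. Output $x^\circ$ if they hold. If the extension or the check fails, start again.

### 4.2. Complexity of the algorithm

Let $\Lambda=\int\sum_eu_e|dz_e|$ be the total *movement*, with jumps traversed linearly. We use three results from Section 5. They hold w.h.p. while the state is sound and has total mass $\tilde O(mn)$.

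- Steps 4(a) and 4(b) take expected time $\tilde O(m)$ (Theorem 4).
- Step 4(c) takes expected time $\tilde O(m)$. In Step 5, the direction $\zeta=w-B\pi$ satisfies $\zeta\cdot(x^*-x)\ge\kappa\sum u_e|\zeta_e|$ (Lemma 5 and Theorem 5).
- The monitor takes time $\tilde O(|E|+\Lambda+r+mg)$, where $r$ counts changes to the label or velocity of one row and $g$ counts executions of Step 4 (Theorem 6).

**Theorem 3** *(The complexity theorem).* *The problem of Definition 2 can be solved by a Las Vegas algorithm in $\tilde O(mn)$ expected operations. In particular, this holds for the M–M assignment problem with any real $Q$ and any $L$ and $L^a$.*

**Proof.** Consider an initial part of a run in which no high-probability statement fails and the state stays sound. Let $\Gamma$ be its total turnover, and $\Gamma_h$ the part due to heatings.

1) *Movement lowers the potential.* We have $\partial\Psi/\partial z_e=c_e\psi(z_e/\sigma_e)-x_e^*$. Every motion in Steps 3, 4(b) and 5 satisfies $(x-x^*)\cdot dz\le-\kappa\,d\Lambda$. By (2), $d\Psi\le-\kappa\,d\Lambda/2$.

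Initially $\Psi\le|E|$. By (1), a heating raises $\Psi$ by at most $3W_{\rm new}$. Freezing removes a nonnegative term, and updates do not affect $\Psi$. Hence
$$\Psi+\kappa\Lambda/2\le|E|+3\Gamma_h.\tag{6}$$

2) *Turnover of updates.* An update has turnover at most $3W_{\rm old}$. If the previous change of the edge was a heating, that heating already counted $W_{\rm old}$. Otherwise $z_e$ has moved by at least $\eta\sigma_e/2$ with $u_e$ fixed, which contributes at least $\eta W_{\rm old}/2$ to $\Lambda$. Together with (6), this gives
$$\Gamma\le4\Gamma_h+6\Lambda/\eta\le C_1(|E|+\Gamma_h).\tag{7}$$

3) *Turnover of heatings.* There are at most $J|E|$ heatings, so the old masses in Step 1 sum to at most $J|E|$.

Step 2 raises $s_i$, so it occurs at most $J$ times per row. The maxima of the $W_i$ over time sum to at most $|E|+\Gamma$. Thus the old masses in Step 2 sum to at most $J\beta(|E|+\Gamma)$.

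Each $G_j$ only loses edges. Heating in Step 4(a) strictly refines the partition of the columns by the components of some $G_j$, so it occurs at most $Jn$ times. Lemma 1 now gives
$$\Gamma_h\le8J|E|+7J\beta(|E|+\Gamma)+42Jmn/\beta.$$
Substitute this into (7), and use $7J\beta C_1=1/2$. We obtain $\Gamma=O(J^2mn)$. The same bound follows for $\Psi$, for $\Lambda$ and for the total mass. In particular, all of them are at most $N^3$.

4) *Soundness is preserved.* The bounds above hold when an edge $e$ has just reached level $J$. By (3), $\chi(z_e/\sigma_J)\le1/N$, so $|z_e|\ge2\sigma_J\ge Z$, and $\bar z_e$ has the sign of $z_e$. Also $V(z,x^*)<Z$. As in Theorem 2, $x^*_e$ is the amount at which $e$ is frozen. By induction, the whole run is sound.

5) *Time.* Step 3 has movement $\eta s_iU_i\ge\eta$, because Step 1 does not apply. It therefore occurs $\tilde O(mn)$ times. A jump in Step 4(b) has movement at least $\eta\beta m/2$, and a closed epoch has turnover above $\varepsilon m$. Hence Step 4 occurs $\tilde O(n)$ times, at cost $\tilde O(m)$ each.

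Balanced trees maintain the sums and lists needed for Steps 1–3 and for sampling, in time $\tilde O(1)$ per change. A median is recomputed at most once per change, plus once per row and epoch. The monitor therefore takes time $\tilde O(mn)$. This also bounds the number of updates and of executions of Step 5.

6) *Output.* If no alarm remains, every live $z_e$ stays bounded as $t\to\infty$. Thus $w=B\pi$ on the live edges. By soundness, an extension $x^\circ$ exists and is optimal. The run does not depend on the choice of $x^*$, so the analysis also applies with $x^*=x^\circ$. By (3) and (5), the second expression in (4) is at most $28N^3<Z$. The check succeeds.

Finally, abort and restart any run that exceeds a large constant times the expected bound, or that violates a precondition of a subroutine. Each run succeeds with constant probability. The accuracy of the records between steps does not depend on random choices (Theorem 6). So Theorem 2 makes every output optimal. □

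The bound is tight up to the logarithmic factor. With $L[j]=1$ and $L^a[i]=n$, the problem is to find the maximum of every column, which needs $\Omega(mn)$ operations. To compare with [1], discard agents with $L^a[i]=0$ and tasks with $L[j]=0$. A feasible instance then has $m,n\le K$, and the time is $\tilde O(K^2)$.

**Corollary 1.** *Minimum-cost flow on a simple digraph with $v$ vertices, real costs, and integer capacities and supplies of magnitude $v^{O(1)}$ can be solved in $\tilde O(v^2)$ expected operations.*

**Proof.** Let $M$ exceed the total capacity plus the largest absolute supply. For each vertex $a$ with supply $b_a$, create a row $a'$ of demand $M+b_a$ and a column $a''$ of demand $M$. Join them by an edge of value $0$ and bound $M$. Each arc joins the row of its tail to the column of its head, with its capacity as bound and minus its cost as value. Feasible vectors correspond to feasible flows. □

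## 5. Some critical points in the algorithm

Throughout this section the state is sound and has total mass $\tilde O(mn)$. Steps 4 and 5 start only when Steps 1–3 do not apply. At those moments,
$$W_e\ge1,\qquad s_iU_i\ge\beta W_i,\qquad|\operatorname{exc}(i)|\le\kappa U_i.\tag{8}$$

### 5.1. Light cuts and unbalanced cuts

Suppose that $S$ and $S'$ contain the same columns. Each edge of a row on which they differ crosses exactly one of the two cuts. So (8) gives
$$|\operatorname{exc}(S)-\operatorname{exc}(S')|\le\kappa\bigl(u(\delta S)+u(\delta S')\bigr).\tag{9}$$
If $S'$ splits no $G_j$, we can choose $S$ with $\delta S=\emptyset$. In that case $|\operatorname{exc}(S')|\le\kappa u(\delta S')$.

**Lemma 2.** *Let $j$ be the least level such that $S$ splits $G_j$. If a row has edges of level below $j$, they all lead to one side of the cut, called its* home side. *If $s_i<\beta\sigma_j/2$, these edges carry more than half of $U_i$.*

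**Proof.** The columns of these edges are connected in $G_{j-1}$, so they lie on one side. The other edges of the row have slack at most $W_i/\sigma_j\le s_iU_i/(\beta\sigma_j)<U_i/2$. □

**Theorem 4** *(The cut theorem).* *W.h.p., Steps 4(a) and 4(b) can be carried out in expected time $\tilde O(m)$, with additional amortized time $\tilde O(1)$ per change of an edge.*

**Proof.** Divide the edges into $\tilde O(1)$ classes, by level and by mass up to a factor $2$. Maintain each class by (E).

In a $\phi$-expander, a cut between adjacent vertices $a$ and $b$ has at least $\phi\min(\deg a,\deg b)$ edges. So (C) applies if each edge is sampled from its end of smaller degree, with $\tilde O(1/\deg)$ expected copies. This gives, in time $\tilde O(m)$, a sparsifier of any $G_j$, with either masses or slacks as capacities. The sparsifier also gives the components of $G_j$. We can list $\delta S\cap G_j$ in time $\tilde O(m+|\delta S\cap G_j|)$ by scanning the side of smaller volume in each expander.

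*Step 4(a).* For each $j$, apply (B) to each component of the mass sparsifier of $G_j$, with the columns as terminals. If all these cuts are at least $3m/2$, the state is stiff. Otherwise we have a set $S$ that splits some $G_j$ and has $W(\delta S\cap G_j)<3m$. Replace $j$ by the least level that $S$ splits.

Move every row that has a home side to that side. All coldest edges of a moved row were in $\delta S\cap G_j$. Since Step 2 does not apply, the moved rows have total mass at most $3m/\beta$. The edges of $G_j$ in the new cut all have level $j$, and their mass is at most $6m/\beta$. Since every mass is at least $1$, they can be listed in time $\tilde O(m)$.

*Step 4(b).* Try to route the excesses in the slack sparsifier of the whole graph, with its capacities multiplied by $7\kappa$. Before calling (A), round the excesses, keeping their sum zero on each component, with total error at most $\kappa/(2Z)$. Every nonempty cut has slack at least $1/Z$. Hence we either certify the bound $12\kappa$, or obtain $S'$ with $\operatorname{exc}(S')\ge3\kappa u(\delta S')>0$.

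In the second case, $S'$ splits some $G_j$, by the remark after (9). Take the least such $j$. Obtain $S$ by putting every row with $s_i<\beta\sigma_j/2$ on its home side. Lemma 2 gives $u(\delta S)\le u(\delta S')$, so (9) gives $\operatorname{exc}(S)\ge\kappa u(\delta S)$. Every edge of $\delta S$ has temperature at least $\Delta=\beta\sigma_j/2$. Stiffness gives $u(\delta S)\ge m/\sigma_j$. □

### 5.2. A direction that lasts for a whole epoch

In this subsection, unprimed quantities refer to the opening of an epoch. Primed quantities refer to the start of any Step 5 in that epoch.

**Definition 6** *(Pair graph).* The *pair graph* $P$ has the columns as vertices. For any two edges $e=ik$ and $f=il$ of one row, it has an edge $g=kl$ with
$$u_g=\frac{u_eu_f}{U_i},\qquad\sigma_g=\max(\sigma_e,\sigma_f),\qquad W_g=\sigma_gu_g,$$
and with *residual* $r_g(q)=(w_e+q_k)-(w_f+q_l)$. For vectors $q$ and $d$ on the columns, put
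$$\Phi(q)=\sum_gu_g|r_g(q)|,\qquad\|d\|=\sum_gu_g|d_k-d_l|.$$

The graph $P$ is never built. Its total mass is at most $\sum_eW_e$. For a vector $q$ and a set $C$ of columns, also put
$$\mu(q)=\sum_i\min_p\sum_{k}u_{ik}|w_{ik}+q_k-p|,$$
$$\lambda(C)=\min\{u(\delta S):\text{the columns of }S\text{ are }C\}.$$

**Lemma 3.**

*(a) At any time, $\mu(q)/2\le\Phi(q)\le\mu(q)$ and $\lambda(C)/2\le\|1_C\|\le\lambda(C)$.*

*(b) Every cut of $P$ that contains $g$ has capacity at least $m/(2\sigma_g)$. Consequently $|d_k-d_l|\le2\sigma_g\|d\|/m$ for $g=kl$.*

*(c) $\sum_g\sigma_g|u'_g-u_g|\le\gamma m/4$. Consequently $\|d\|/2\le\|d\|'\le2\|d\|$.*

**Proof.** (a) Write $a_e=w_e+q_k$. Row $i$ contributes $\frac12\sum_f(u_f/U_i)\sum_eu_e|a_e-a_f|$ to $\Phi$. Each inner sum is at least the row's minimum, which gives the lower bound. The triangle inequality through the minimizer gives the upper bound. For cuts, take $w=0$ and $q=1_C$.

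(b) Such a cut splits the graph $G_j$ with $\sigma_j=\sigma_g$. Apply stiffness and (a). For the consequence, integrate over the level sets of $d$.

(c) Let $D_i=\sum_e\sigma_e|u'_e-u_e|$, summed over row $i$. By Lemma 1, $\sum_iD_i\le\varepsilon m$. Since $\sigma_g\le\sigma_e+\sigma_f$, row $i$ contributes at most
$$\sum_{e,f}\sigma_e\left|\frac{u'_eu'_f}{U'_i}-\frac{u_eu_f}{U_i}\right|\le D_i+W_i\sum_f\left|\frac{u'_f}{U'_i}-\frac{u_f}{U_i}\right|\le D_i+\frac{2W_iD_i}{s_iU_i}\le\frac{3D_i}\beta.$$
If $U_i'=0$, the contribution is at most $W_i=D_i$. Summing gives at most $3\varepsilon m/\beta\le\gamma m/4$. The consequence follows from (b). □

The next lemma shows that edges of small total mass cannot pull a minimizer far, however large their residuals are.

**Lemma 4.** *Consider a graph with capacities $u_g$, temperatures $\sigma_g$ and residuals $r_g(q)=b_g+q_k-q_l$, where the $b_g$ are arbitrary. Suppose that $|d_k-d_l|\le4\sigma_g\|d\|/m$ for all $d$ and all edges $g=kl$. Let $\hat q$ minimize $\sum u_g|r_g|$. Then, for every $q$ and every edge set $O$ of mass at most $m/16$,*
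$$\|\hat q-q\|\le4\sum_{g\notin O}u_g|r_g(q)|.$$

**Proof.** Put $d=\hat q-q$ and $d_g=d_k-d_l$. The hypothesis gives $\sum_{g\in O}u_g|d_g|\le\|d\|/4$. The difference $|r_g(\hat q)|-|r_g(q)|$ is at least $-|d_g|$ on $O$, and at least $|d_g|-2|r_g(q)|$ elsewhere. Multiply by $u_g$ and sum. By minimality,
$$0\ge\|d\|/2-2\sum_{g\notin O}u_g|r_g(q)|.\qquad\square$$

Fix a minimizer $q^\circ$ of $\Phi$, and put $v_g=|r_g(q^\circ)|/\sigma_g$. Let $v\ge0$ be the least number such that $O^\circ=\{g:v_g>v\}$ has mass at most $\gamma m$. If $v>0$, the edges with $v_g\ge v$ have mass above $\gamma m$. In all cases,
$$\Theta:=\sum_gW_g\min(v_g,v)\ \ge\ \gamma mv.\tag{10}$$
The algorithm knows none of these quantities.

**Lemma 5.** *In expected time $\tilde O(m)$ one can find $q$ such that $\|q-q^\circ\|\le25\Theta$ w.h.p.*

**Proof.** A *sample of rate $R\ge\rho$* applies (C) to $P$ with $p_g=R\nu\sigma_g/m$. By Lemma 3(b), it is a sparsifier w.h.p. Each sampled edge has mass $m/R$, and $g$ has $RW_g/m$ expected copies. To draw the sample, group the pairs by their row and by the classes of their two edges. Within each of these $\tilde O(m)$ groups, use geometric skipping and rejection. For $R=\tilde O(1)$ this takes time $\tilde O(m)$.

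Draw a sample $H$ of rate $\rho/\gamma$. By Chernoff bounds, w.h.p. it has two properties.

1. At most $2\rho$ of its edges come from $O^\circ$. The mean number is at most $\rho$.
2. Its other edges satisfy $\sum u^H_g|r_g(q^\circ)|\le2\Theta$. The mean is at most $\Theta$, and each term is at most $\gamma mv/\rho\le\Theta/\rho$.

Next, draw a sample of rate $\rho$ and take a spanning forest of it. Choose $q^0$ with zero residuals on this forest. Let $A$ be the $(2\rho+1)$-st largest value of $|r_g(q^0)|$ in $H$, or $0$ if $H$ has fewer edges.

With probability at least $0.9$, the forest spans the components of $P$ and avoids $O^\circ$. For $g\notin O^\circ$, the residual $r_g(q^0)$ is then a signed sum of at most $n$ residuals of $q^\circ$, each of absolute value at most $Zv$. By property 1, $A\le nZv$. Repeat $O(\log N)$ times and keep the smallest $A$, so that this bound holds w.h.p.

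Now change the constants $b_g$ on $H$. Make the $2\rho$ largest residuals at $q^0$ zero. Round the others to multiples of $A/M$, where $M$ is a large fixed power of $N$. The total capacity of $H$ is $N^{O(1)}$, so the capacity-weighted rounding error is at most $\gamma mv\le\Theta$.

Let $q$ minimize the weighted sum of the absolute modified residuals on $H$. If $A=0$, take $q=q^0$. Otherwise, measure $q-q^0$ in units of $A/M$. The problem is then the dual of a minimum-cost circulation, with two opposite arcs of opposite integer costs for each edge. Part (A) solves it.

The graph $H$ satisfies the hypothesis of Lemma 4. Apply that lemma to the modified residuals, comparing $q$ with $q^\circ$. Let $O$ consist of the edges from $O^\circ$ and the $2\rho$ zeroed edges; its mass is at most $4\gamma m<m/16$. We get $\|q-q^\circ\|_H\le4(2\Theta+\Theta)$. Passing from $H$ to $P$ loses a factor of at most $2$. □

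**Theorem 5** *(The direction theorem).* *W.h.p., in every Step 5 of the epoch, $\zeta=w-B\pi$ satisfies*
$$\zeta\cdot(x^*-x')\ge\kappa\sum_eu'_e|\zeta_e|.$$

**Proof.** Let $\mathrm{fit}=\min_p\sum_eu'_e|w_e-(Bp)_e|$, which is the minimum of $\mu'$.

1) *The velocities still fit well.* Let $q'$ minimize $\Phi'$, so that $\Phi'(q')\le\mathrm{fit}$. By Lemma 3(c), the set $O=\{g:u'_g<u_g/2\}$ has mass at most $\gamma m/2$. Outside it,
$$\sum_{g\notin O}u_g|r_g(q')|\le2\,\mathrm{fit}.$$
Lemma 4 gives $\|q^\circ-q'\|\le8\,\mathrm{fit}$. By (10),
$$\Theta/2\le\Theta-W(O)\,v\le\sum_{g\notin O}u_g|r_g(q^\circ)|\le10\,\mathrm{fit}.$$
Lemma 5 now gives $\|q-q'\|\le508\,\mathrm{fit}$, and Lemma 3(c) gives $\Phi'(q)\le1017\,\mathrm{fit}$.

Let $p$ be an exact weighted median of row $i$. At least a quarter of the row's slack lies at $\pi_i$ or beyond it, as seen from $p$. So $U_i'|p-\pi_i|$ is at most four times the row's minimum. Therefore
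$$\sum_eu'_e|\zeta_e|\le5\mu'(q)\le10170\,\mathrm{fit}.\tag{11}$$

2) *All cuts are still nearly balanced.* We claim that $|\operatorname{exc}'(S')|\le61\kappa u'(\delta S')$ for every $S'$. If $S'$ split no $G_j$ at the opening, it splits none now, and the remark after (9) applies.

Otherwise, let $j$ be the least level that it split at the opening, and let $C$ be its set of columns. Let $S$ attain $\lambda=\lambda(C)$. By stiffness, $\lambda\ge m/\sigma_j$. By Lemma 2, all edges of $\delta S$ have temperature at least $\beta\sigma_j/2$. Lemma 1 shows that $\operatorname{exc}(S)$ and $u(\delta S)$ have each changed by at most $2\varepsilon m/(\beta\sigma_j)\le\kappa\lambda$. Hence
$$|\operatorname{exc}'(S)|\le13\kappa\lambda,\qquad u'(\delta S)\le2\lambda.$$
By Lemma 3, $\lambda\le2\|1_C\|\le4\|1_C\|'\le4u'(\delta S')$. Inequality (9), applied at the current time, proves the claim.

3) *Conclusion.* By the claim and the max-flow min-cut theorem, there is a feasible $\tilde x$ with $|\tilde x-x'|\le61\kappa u'$. By linear programming duality, there is $f$ with $B^{\mathsf T}f=0$, $|f|\le u'$ and $w\cdot f=\mathrm{fit}$. The vector $\tilde x+f/2$ is feasible, so
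$$\zeta\cdot(x^*-\tilde x)=w\cdot(x^*-\tilde x)\ge\mathrm{fit}/2.$$
With (11), this gives
$$\zeta\cdot(x^*-x')\ge\Bigl(\frac1{20340}-61\kappa\Bigr)\sum_eu'_e|\zeta_e|\ge\kappa\sum_eu'_e|\zeta_e|.\qquad\square$$

### 5.3. Keeping the records accurate

Let $h$ be a sufficiently large integer of order $\phi^{-2}\log N$. On a $\phi$-expander, a lazy random walk of $h$ steps from any vertex reaches every vertex with at least half its stationary probability [23].

**Lemma 6.** *Let $X$ be a $\phi$-expander with $|X|$ edges. In time $\tilde O(|X|)$ one can find a labeling $p$ and a number $\theta\ge0$ such that at least half of the edges have $|w_e-(Bp)_e|\le\theta$. W.h.p., for every labeling $p'$, at least $|X|/(100h)$ edges have $|w_e-(Bp')_e|\ge\theta/(3h)$.*

**Proof.** Let $\theta^*$ be the least number for which some $p^*$ has $|w-Bp^*|\le\theta^*$ outside a set $O$ of at most $|X|/(100h)$ edges. By minimality, it suffices to achieve $\theta\le3h\theta^*$.

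Choose a root $r$ from the stationary distribution, and compute the distribution of the lazy walk from $r$ after each of $h$ steps. For each vertex and step, draw a predecessor from the conditional distribution. This gives every vertex $a$ a walk from $r$, distributed as the lazy walk conditioned on ending at $a$. Let $p_a$ be the signed sum of $w$ along this walk, with a plus sign from a column to a row. All these sums take time $\tilde O(h|X|)$.

If the walk to $a$ avoids $O$, then $|p_a-(p^*_a-p^*_r)|\le h\theta^*$. For an independent stationary vertex $a$, the walk meets $O$ with probability at most $2h|O|/|X|\le1/50$. So the expected fraction of edges that lie in $O$, or have an end whose walk meets $O$, is at most $1/20$. Every other edge has $|w-Bp|\le(2h+1)\theta^*$.

By Markov's inequality, the median of $|w-Bp|$ is at most $3h\theta^*$ with probability at least $0.9$. Take the best of $O(\log N)$ trials. □

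**Theorem 6** *(The monitor theorem).* *A monitor can ensure $|z_e-\bar z_e|\le\eta\sigma_e$ between steps and throughout Step 5, whatever the random choices. W.h.p. its total time is $\tilde O(|E|+\Lambda+r+mg)$, with $r$ and $g$ as in Section 4.2.*

**Proof.** We treat each level separately. Let $\sigma$ be its temperature, and put $\eta_1=\eta/(100h)$.

*Groups.* We use the logarithmic method [24]. An inserted edge forms a group of rank $0$. Two groups of equal rank are replaced by one group of the next rank, built from their *active* edges. An edge stops being active in its group when it is heated or reinserted. There are $O(\log N)$ ranks, so each insertion takes part in $O(\log N)$ builds.

To build a group, inspect its edges and partition them by (D). Apply Lemma 6 to each expander $X$, and call an edge *fitted* if $|w_e-(Bp)_e|\le\theta$. Partition the fitted edges of $X$ into expanders $Y$ by (D), and make them active there. Repeat with the unfitted edges. After $O(\log N)$ rounds, every edge is active in exactly one $Y$. At any time, each vertex and each edge lies in $\tilde O(1)$ existing sets $X$ and $Y$, counting inactive memberships.

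*Alarms.* Let $t^0,y^0,z^0$ be the values when $X$ was built. Put $\alpha_a=(t-t^0)p_a-(y_a-y^0_a)$. Then, for $e=ik$,
$$z_e-z_e^0=(t-t^0)\bigl(w_e-(Bp)_e\bigr)+\alpha_i-\alpha_k.\tag{12}$$

Each $Y$ has a reference $\alpha_Y$, a linear function of $t$ that is reset at the build and after every Step 4. Its value is set to a median of the $\alpha_k$ over the columns of $Y$, and its slope to a median of their slopes. Both medians are weighted by the original degrees in $Y$. There are two kinds of alarm, and each alarm fires at most once.

- When $(t-t^0)\theta$ reaches $\eta_1\sigma$, discard $X$ and its sets $Y$, and reinsert their active edges.
- When $|\alpha_a-\alpha_Y|\ge\eta\sigma/8$, reinsert the active edges of $Y$ at $a$.

Alarm times solve linear equations and are kept in a heap. Recomputing them costs $\tilde O(1)$ after a change of one row and $\tilde O(m)$ after Step 4. All alarms that are due fire before the next step.

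By (12), an active edge has moved by at most $\eta_1\sigma+\eta\sigma/4\le\eta\sigma/2$ since its last inspection. Its error just after that inspection was below $\eta\sigma/2$. This proves the accuracy claim.

*Disturbed edges.* It remains to count reinsertions. Call an edge of $X$ *disturbed* if, during the life of $X$, it is heated or $|z_e-z_e^0|$ reaches $\eta_1\sigma/(3h)$. Labels move only when all masses are at least $1$. So a disturbed edge that is not heated contributes at least $\eta_1/(3h)$ to $\Lambda$ during this life. Each heating and each piece of movement is charged by $\tilde O(1)$ sets. Hence there are $\tilde O(|E|+\Lambda)$ disturbed pairs $(X,e)$ in total.

When an alarm of the first kind fires, apply Lemma 6 with $p'=(y-y^0)/(t-t^0)$. At least $|X|/(100h)$ edges are disturbed, and they pay for the reinsertions.

For the second kind, let $M$ be the set of disturbed edges of $Y$. If $|M|>\phi|Y|/100$, they pay for all of $Y$. Otherwise, choose a maximal vertex set $R$ of $Y$ with
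$$\operatorname{vol}R\le3|Y|/2,\qquad|\delta R\setminus M|\le\phi\operatorname{vol}R/6.$$
Here cuts and volumes refer to the original graph $Y$. Expansion gives $|\delta R|\ge\phi\operatorname{vol}R/3$, so $\operatorname{vol}R\le6|M|/\phi\le0.06|Y|$.

By maximality, every nonempty set $S$ outside $R$ with $\operatorname{vol}S\le|Y|$ has more than $\phi\operatorname{vol}S/6$ undisturbed edges to vertices outside $R\cup S$. Thus balls in the undisturbed graph outside $R$ grow geometrically until they hold more than half of the total volume. Any two vertices outside $R$ are therefore joined by at most $h$ undisturbed edges. By (12), their values $\alpha$ always differ by at most
$$b=2h\eta_1\sigma=\eta\sigma/50.$$

The columns outside $R$ carry more than half of the column degree. Hence each of the two medians lies within the range of these columns. Between resets, their slopes, multiplied by the elapsed time, differ by at most $2b$. So $\alpha_Y$ stays within $4b<\eta\sigma/8$ of every vertex outside $R$. Only vertices of $R$ raise alarms, and they cause at most $6|M|/\phi$ reinsertions.

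There are thus $\tilde O(|E|+\Lambda)$ insertions in all, each of amortized cost $\tilde O(1)$. □

## 6. Conclusions

The M–M assignment problem with arbitrary real performance values can be solved exactly in $\tilde O(mn)$ expected arithmetic operations and comparisons. This replaces the bound $O((\sum L^a[i])^3)$ of [1] by one within a polylogarithmic factor of the input size. The result is theoretical. The constants and the power of the logarithm are large, and we report no experiments.

Three questions remain open here.

1) Can the same bound be reached deterministically?
2) When most pairs are forbidden, can the time be made near-linear in the number of allowed pairs?
3) Can the logarithmic factors be removed?
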